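\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\varepsilon}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lle}{\preccurlyeq}
\newcommand{\gge}{\succcurlyeq}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\title{Minimax level set estimation from projections:\\ Effective dimension and optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
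\maketitle

\begin{abstract}
In many imaging problems one wants the region where a function on $[0,1]^d$ lies above a threshold, and the data are $K$ noisy linear projections of its $N$ pixel values. Krishnamurthy, Bajwa and Willett gave a fast estimator for this task. Their risk bound contains an interference term that diverges for dense images when $K\le N/2$, and they left lower bounds open. We show that random column signs remove the interference term for every measurement matrix. If the columns are also permuted, a tree-based estimator has excess risk of order $\nu^{-\kappa/(2\kappa+d-2)}$, where $\nu$ is the ridge effective dimension of the matrix and $\kappa$ is the boundary exponent. This rate is minimax for each individual matrix whose leverage scores stay below $1/(2\kappa-1)$, and hashing matrices show a transition at exactly that value. For Gaussian projections with noise level $\sigma$, the minimax risk is of order $(1/K+\sigma^2/N)^{\kappa/(2\kappa+d-2)}$. These rates are sharp up to constants for $d\ge3$ and up to one logarithm for $d=2$. Finally, for every $d\ge2$, the best matrix with unit columns has minimax risk of order $K^{-\kappa/d}+(\sigma/N)^{\kappa/(\kappa+d-1)}$.
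\end{abstract}

\section{Introduction}
The $\gamma$-level set of a function $f$ on $[0,1]^d$ is $S^*=\{x:f(x)>\gamma\}$. In tomography, interferometry and compressive imaging this set is often the only object of interest, while the instrument records linear projections of $f$. The set can be simple even when $f$ is too irregular to be reconstructed from those projections.

Krishnamurthy, Bajwa and Willett \cite{KBW} proposed to estimate $S^*$ by fitting a dyadic tree to the back-projected data, and they bounded the risk of this procedure. Their analysis leaves two questions. Can the level set of a dense image be estimated consistently from far fewer measurements than pixels? And what is the smallest risk that a given instrument allows? This paper addresses both.

\subsection{Problem formulation}
Let $d\ge2$, and let $\cQ_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. The $N=2^{dL}$ cubes of $\cQ_L$ are the pixels, and $\mathbf f\in\R^N$ is the vector of pixel averages of $f$. We observe
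\begin{equation}\label{model}
y=\Phi\mathbf f+n\in\R^K .
\end{equation}
The noise has independent coordinates with $\E e^{tn_k}\le e^{\sigma^2t^2/2}$ for all real $t$, where $\sigma\ge0$ is known. The matrix $\Phi$ is known to the estimator. It may be random, in which case it is independent of $n$ and $f$ is fixed before it is drawn.

Put $g=f-\gamma$ and $\mathbf g=\mathbf f-\gamma\one$. The excess risk of a set $S$ is
\[
\err(S)=\int_{S\triangle S^*}|g|=\int_{S^*}g-\int_S g .
\]
This is half of the quantity $R(S)-R(S^*)$ in \cite{KBW}. Call a dyadic cube a \emph{boundary cube} if it meets the boundary of $S^*$ relative to $[0,1]^d$. Every other cube lies inside $S^*$ or outside it.

We use the box-counting class of \cite{WN,KBW}. Fix $1\le\kappa<\infty$, $c_1\ge1$ and $c_2>0$. The class $\cD$ consists of the measurable $f$ with $|g|\le1$ such that, for every dyadic $m=1,2,4,\dots$,
\begin{enumerate}[(a)]
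\item there are at most $c_1m^{d-1}$ boundary cubes of side $1/m$;
\item $\err(S_m^*)\le c_2m^{-\kappa}$, where $S_m^*$ is a union of cubes of side $1/m$ nearest to $S^*$ in Lebesgue measure.
\end{enumerate}
Thus $S_m^*$ labels each cube by majority. The tie-breaking rule will not matter. The assumption $|f|,|\gamma|\le B$ of \cite{KBW} gives $|g|\le1$ after division by $2B$. The minimax risk of an operator is
\[
\cM(\Phi)=\inf_{\hS}\sup_{f\in\cD}\E\,\err(\hS),\qquad n\sim\mathcal N(0,\sigma^2I),
\]
where the infimum is over all, possibly randomized, estimators based on $(y,\Phi)$.

We identify vectors in $\R^N$ with functions that are constant on pixels, and write $\langle u,v\rangle_N=u^Tv/N$ and $\|u\|_N^2=\langle u,u\rangle_N$. The constants in $\lle$, $\gge$ and $\asymp$, and those denoted $c$ or $C$, depend only on $d,\kappa,c_1,c_2$ and on the parameters $w,\delta,r$ in statements that contain them. They never depend on $K$, $N$, $\sigma$ or the matrix. Finally,
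\[
\alpha=\frac{\kappa}{2\kappa+d-2},\quad \psi(x)=\min\{1,x^{-\alpha}\},\quad
\bar\psi(x)=\begin{cases}\psi(x),&d\ge3,\\ \psi(x)\log(e+x),&d=2.\end{cases}
\]

\section{Our contribution and relation with earlier work}
Let $A$ have unit columns, spectral norm $\|A\|$ and coherence $\mu(A)=\max_{i\ne j}|(A^TA)_{ij}|$. For $\Phi=A$ and a fixed noise level, the main theorem of \cite{KBW} states that their estimator satisfies
\begin{equation}\label{old}
\E\,\err(\hS)\lle\Big(\frac{\|A\|^2\log N}{N}\Big)^{\alpha}+\mu(A)\|\mathbf f\|_1 .
\end{equation}
If $K\le N/2$, the Welch bound \cite{Welch} gives $\mu(A)\ge(2K)^{-1/2}$. For a dense image, with $\|\mathbf f\|_1\asymp N$, the last term is then at least of order $\sqrt N$, although $\err\le1$ always. The same applies to the corollary for Gaussian projections in \cite{KBW}. We improve on \eqref{old} as follows.
\begin{itemize}
\item For a fixed matrix and $d\ge3$, we remove the logarithm and reduce the interference term. With random column signs we remove that term altogether (Theorem~\ref{thm:back}). An example shows that this is impossible for fixed matrices in general.
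\item Our main result, Theorem~\ref{thm:main}, concerns an arbitrary matrix with randomly signed and permuted columns. It gives an upper bound in terms of one spectral quantity and, under a leverage condition, a matching lower bound for that same matrix. Theorem~\ref{thm:hash} shows that the leverage threshold is a real one.
\item We determine the minimax rate for the Gaussian ensemble of \cite{KBW}, which needs no added randomization (Corollary~\ref{cor:gauss}).
\item We determine the best rate over all matrices with unit columns (Theorem~\ref{thm:design}).
\end{itemize}

For $d=2$ our upper and lower bounds differ by one logarithm, except in Theorem~\ref{thm:design}. In that dimension our fixed-matrix bound has a factor $\log N$ where \eqref{old} states $\sqrt{\log N}$. However, the proof of \eqref{old} bounds a sum over tree levels by a multiple of its last term. When $d=2$ all levels contribute equally, and as far as we can see that argument gives $(\log N)^{3/2}$.

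\subsection{Earlier work on level set estimation}
For direct observations, Willett and Nowak \cite{WN} obtained the exponent $\alpha$, up to logarithms, with the spatially adaptive tree penalties of Scott and Nowak \cite{SN}. Our tree estimator is a variant of theirs. It encodes whole trees, as is usual in model selection (see, e.g., \cite{BSRM}), instead of encoding each leaf separately. For projection data, Soni and Haupt \cite{SH} proposed a box-constrained total variation method and evaluated it by simulation. We know of no later improvement of \eqref{old}, and of no lower bound for this class that accounts for the projections.

\subsection{Relationship with work on randomized measurements}
Random column signs are a standard device in dimension reduction \cite{KW}, and sign flips and permutations are used to build fast sensing matrices in \cite{DGNT}. Linear functionals are estimated from compressive data without reconstruction in \cite{DBWB}. The effective dimension and the ridge leverage scores come from the theory of ridge regression \cite{CDV,AM}.

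Our lower bounds use the fact that a projection turns fluctuations of the signal into measurement noise, known as noise folding \cite{AE}. The difficulty is that for $\kappa>1$ condition (b) forces $g$ to be small where its sign is uncertain. The large fluctuations must therefore come from the rest of the image, and the leverage scores decide whether they can mask that region.

\section{Fast level set estimation from randomized projections}
We first describe the estimator for general statistics. Suppose that for each $Q\in\cQ_j$, $0\le j\le J$, we have an estimate $Y_Q$ of $\int_Qg$, with error $\xi_Q=Y_Q-\int_Qg$. Suppose that known numbers $b_0,\dots,b_J>0$ satisfy
\begin{equation}\label{H}
\E\exp\Big(\pm\frac1{b_j}\sum_{Q\in\cU}\xi_Q\Big)\le e^{\#\cU/2}
\qquad\text{for all }j\le J,\ \cU\subset\cQ_j .
\end{equation}
The errors need not be independent.

A \emph{tree} $T$ has root $[0,1]^d$ and depth at most $J$. Each node is either split into its $2^d$ dyadic children or is a leaf labelled $0$ or $1$. Let $T_j$ be the number of nodes at depth $j$. Let $S_T$ be the union of the leaves labelled $1$, and let $Y(T)$ be the sum of $Y_Q$ over those leaves. Define
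\begin{equation}\label{est}
\begin{gathered}
B_j=\sum_{k=j}^Jb_k,\qquad \pen(T)=2\sum_{j=0}^JT_jB_j,\\
\hT\in\arg\max_T\{Y(T)-\pen(T)\},\qquad \hS=S_{\hT}.
\end{gathered}
\end{equation}
The criterion is additive over nodes, so one bottom-up pass computes $\hS$ in $O(2^{Jd})$ operations.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under \eqref{H} there is a random variable $Z$ with $\E e^Z\le1$ such that
\[
\err(\hS)\le\min_T\{\err(S_T)+2\pen(T)\}+2B_0Z .
\]
If $\hS$ is computed from $Y_Q+\int_Q\beta$ instead of $Y_Q$, for some integrable $\beta$, the same inequality holds with $\int|\beta|$ added on the right.
\end{theorem}

The proof is in Section~\ref{pf:oracle}. We usually obtain the $Y_Q$ from a proxy for $\mathbf g$. We say that a random $z\in\R^N$ is a \emph{proxy of strength $x\in(0,N]$} if
\begin{equation}\label{strength}
\E\exp\big(x\langle z-\mathbf g,u\rangle_N\big)\le\exp\big(20x\|u\|_N^2\big)
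\qquad\text{whenever }\|u\|_\infty\le\tfrac1{16}.
\end{equation}
This is the Bernstein-type bound that $x$ independent point samples would give. For $x\ge1$, let $\hS(z,x)$ be the estimator \eqref{est} with
\begin{equation}\label{tuning}
Y_Q=\langle z,\one_Q\rangle_N,\qquad J=\lfloor d^{-1}\log_2x\rfloor,\qquad b_j=16\,(2^{jd}x)^{-1/2}.
\end{equation}
For $x<1$ put $\hS(z,x)=\emptyset$. This estimator is computed from $z$ in $O(N)$ operations and does not use $\kappa$, $c_1$ or $c_2$.

\subsection{Performance analysis}
For any matrix $A$, with singular values $s_k$, define
\[
W(A)=A^T(AA^T+\sigma^2I)^+A,\qquad
\nu(A)=\tr W(A)=\sum_{s_k>0}\frac{s_k^2}{s_k^2+\sigma^2},
\]
where $+$ denotes the pseudoinverse. The number $\nu(A)$ is the \emph{effective dimension}, and the entries $W(A)_{ii}\in[0,1]$ are the \emph{leverage scores}. Let $D$ be a diagonal matrix of independent uniform signs, let $P$ be an independent uniform permutation matrix, and put $\Pi=DP$. Passing from $A$ to $AD$ or $A\Pi$ changes none of the quantities in \eqref{old}.

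\begin{theorem}[Minimax excess risk]\label{thm:main}
Let $A$ be any nonzero $K\times N$ matrix, $\nu=\nu(A)$ and $\Phi=A\Pi$.
\begin{enumerate}[(i)]
\item Let $z=(N/\nu)\,\Phi^T(AA^T+\sigma^2I)^+(y-\gamma\Phi\one)$ and $\hS=\hS(z,\nu)$. For every $f\in\cD$,
\[
\E\,\err(\hS)\lle\bar\psi(\nu).
\]
Moreover, for $t>0$, $\err(\hS)\le C\bar\psi(\nu)+64t/\sqrt\nu$ with probability at least $1-e^{-t}$.
\item $\cM(\Phi)\gge\min\{1,\nu^{-\kappa/d}\}$.
\item Fix $0<w<1/(2\kappa-1)$. If all leverage scores of $A$ are at most $w$, then $\cM(\Phi)\gge\psi(\nu)$.
\end{enumerate}
In particular, if $d\ge3$ and either $\kappa=1$ or the condition in (iii) holds, then
\[
\cM(A\Pi)\asymp\min\big\{1,\ \nu(A)^{-\kappa/(2\kappa+d-2)}\big\}.
\]
\end{theorem}

The proof is in Sections~\ref{pf:upper} and~\ref{pf:lower}. By (i) and (ii), an arbitrary sequence of matrices has $\cM(A\Pi)\to0$ if and only if $\nu(A)\to\infty$.

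To compare with \eqref{old}, suppose that $A$ has unit columns, so that $\sum s_k^2=N$. The Cauchy--Schwarz inequality gives $N^2\le\nu\sum s_k^2(s_k^2+\sigma^2)$, and hence
\[
\frac1\nu\le\frac{\|A^TA\|_F^2}{N^2}+\frac{\sigma^2}N
\le\min\Big\{\frac{\|A\|^2}N,\ \frac1N+\mu(A)^2\Big\}+\frac{\sigma^2}N .
\]
So either a small spectral norm or a small coherence is enough, and $\|\mathbf f\|_1$ plays no role. The next result uses plain back-projection and less randomness.

\begin{theorem}[Performance of back-projection]\label{thm:back}
Let $A$ have unit columns and let $f\in\cD$.
\begin{enumerate}[(i)]
\item If $\Phi=A$, $z=A^Ty-\gamma\one$ and $x=N/\max\{1,\sigma^2\|A\|^2\}$, then
\[
\E\,\err(\hS(z,x))\le C\bar\psi(x)+\tfrac1N\|(A^TA-I)\mathbf f\|_1\le C\bar\psi(x)+\mu(A)\|\mathbf f\|_1 .
\]
\item If $\Phi=AD$, $z=\Phi^T(y-\gamma\Phi\one)$ and $x=N/(\|A\|^2+\sigma^2)$, then
\[
\E\,\err(\hS(z,x))\lle\bar\psi(x).
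\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:upper}. The signs in (ii) cannot be omitted. Take $K=N-1$ and $A^TA=(NI-\one\one^T)/(N-1)$. Then $\|A\|^2\le2$ and $\mu(A)=1/(N-1)$. But $A\one=0$, so the constant functions $\gamma+1$ and $\gamma-1$ are indistinguishable and $\cM(A)\ge1/2$.

An ensemble with independent symmetric columns already contains the random signs. For the one studied in \cite{KBW} we obtain the following, proved in Section~\ref{pf:gauss}.

\begin{corollary}[Gaussian projections]\label{cor:gauss}
Let $\Phi$ be obtained by normalizing the columns of a $K\times N$ matrix with independent $\mathcal N(0,1/K)$ entries. Suppose $K\le(1-\delta)N$ with $\delta>0$, and put $\nu_*=\min\{K,N/\sigma^2\}$. Then
\[
\psi(\nu_*)\lle\cM(\Phi)\lle\bar\psi(\nu_*).
\]
The upper bound holds for all $K\le N$ and is achieved by the estimator of Theorem~\ref{thm:back}(ii).
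\end{corollary}

At a fixed noise level, the risk therefore tends to zero as soon as $K\to\infty$, however large $N$ is.

We now examine the leverage condition. For an integer $1\le r\le N$, let $A_r$ have $K=\lfloor N/r\rfloor$ rows that are indicators of disjoint sets of $r$ indices. Then $A_r\Pi$ is a balanced form of the CountSketch hashing matrix \cite{CCF}. For $\sigma=0$ we have $\nu(A_r)=K$, and the largest leverage score is $1/r$.

\begin{theorem}[Transition at the leverage threshold]\label{thm:hash}
Let $\sigma=0$ and fix $r$. If $1/r<1/(2\kappa-1)$, then $\psi(K)\lle\cM(A_r\Pi)\lle\bar\psi(K)$. If $1/r>1/(2\kappa-1)$, then $\cM(A_r\Pi)\lle K^{-\alpha'}$ for some $\alpha'>\alpha$.
\end{theorem}

The proof is in Section~\ref{pf:hash}. Above the threshold, enough measurements involve only pixels near the boundary that their signs can be exploited.

\section{Performance improvement via measurement design}
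If the matrix can be chosen freely, it pays to align it with the geometry of the problem.

\begin{theorem}[Optimal design]\label{thm:design}
Let $d\ge2$, $1\le K\le N$ and $0\le\sigma\le N$. Then
\[
\inf_\Phi\cM(\Phi)\asymp K^{-\kappa/d}+(\sigma/N)^{\kappa/(\kappa+d-1)},
\]
where the infimum is over all deterministic or random $K\times N$ matrices with unit columns. The rate is attained by a deterministic matrix and an estimator of the form \eqref{est}.
\end{theorem}

The proof is in Section~\ref{pf:design}. The matrix, which depends on $\kappa$, measures sums over dyadic cubes at several scales. Comparison with Corollary~\ref{cor:gauss} shows that Gaussian projections are an optimal design when $\kappa=1$, $d\ge3$ and $\sigma^2\le N/K$. When $\kappa>1$ they lose a power of $K$, even without noise.

\section{Proofs of the theorems and the corollary}

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle inequality)}\label{pf:oracle}
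Let $\cU_j(T)$ be the set of leaves at depth $j$ labelled $1$, and put
\[
Z_j^\pm=\max_T\Big\{\pm\frac1{b_j}\sum_{Q\in\cU_j(T)}\xi_Q-2\sum_{k\le j}T_k\Big\}.
\]
The expression in braces depends only on the \emph{truncation} of $T$, meaning the types (split, $0$ or $1$) of its nodes of depth at most $j$. If types are drawn independently and uniformly from the root down to depth $j$, a given truncation appears with probability $3^{-(T_0+\dots+T_j)}$. These numbers therefore sum to at most one. By \eqref{H},
\[
\E e^{Z_j^\pm}\le\sum_{\text{truncations}}e^{T_j/2-2(T_0+\dots+T_j)}
\le\sum_{\text{truncations}}3^{-(T_0+\dots+T_j)}\le1 .
\]
Let $Z=(2B_0)^{-1}\sum_jb_j(Z_j^++Z_j^-)$. This is a convex combination, so $\E e^Z\le1$.

Write $\xi(T)=Y(T)-\int_{S_T}g$. Summing over depths gives
\[
\pm\xi(T)\le\pen(T)+\sum_jb_jZ_j^\pm\qquad\text{for every }T.
\]
Since $Y(T)-Y(\hT)\le\pen(T)-\pen(\hT)$, we obtain
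\[
\err(\hS)-\err(S_T)=Y(T)-Y(\hT)+\xi(\hT)-\xi(T)\le2\pen(T)+2B_0Z .
\]
With the perturbed statistics, the bound on $Y(T)-Y(\hT)$ increases by $\int_{\hS}\beta-\int_{S_T}\beta\le\int|\beta|$. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:main}(i) and~\ref{thm:back} (Upper bounds)}\label{pf:upper}
For $f\in\cD$ and dyadic $m$, let $T^{(m)}$ be the tree that splits exactly the boundary cubes of side greater than $1/m$, with leaves labelled according to $S^*_m$. By (a) and (b),
\begin{equation}\label{tree}
S_{T^{(m)}}=S_m^*,\qquad \err(S_{T^{(m)}})\le c_2m^{-\kappa},\qquad T^{(m)}_j\le2c_12^{j(d-1)} .
\end{equation}

\begin{lemma}\label{lem:proxy}
If $z$ is a proxy of strength $x$ and $f\in\cD$, then $\E\,\err(\hS(z,x))\lle\bar\psi(x)$. Also, $\err(\hS(z,x))\le C\bar\psi(x)+64t/\sqrt x$ with probability at least $1-e^{-t}$. For $\hS(z+\beta,x)$ with $\beta\in\R^N$, the same bounds hold with $\|\beta\|_1/N$ added.
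\end{lemma}
\begin{proof}
Since $\err\le1$, we may assume $x\ge1$. For $j\le J$ and $\cU\subset\cQ_j$, take $u=\pm(xb_j)^{-1}\sum_{Q\in\cU}\one_Q$. Then
\[
\|u\|_\infty\le\tfrac1{16}(2^{jd}/x)^{1/2}\le\tfrac1{16},\qquad 20x\|u\|_N^2=\tfrac{20}{256}\,\#\cU .
\]
So \eqref{strength} implies \eqref{H}. As $d\ge2$, we have $B_j\le2b_j$ and $2B_0\le64/\sqrt x$.

Let $m$ be the largest dyadic number not exceeding $x^{1/(2\kappa+d-2)}$. Then $m\le2^J$, because $\kappa\ge1$. By \eqref{tree},
\[
\err(S_{T^{(m)}})+2\pen(T^{(m)})\lle m^{-\kappa}+x^{-1/2}\sum_{j\le\log_2m}2^{j(d/2-1)}\lle\bar\psi(x).
\]
Apply Theorem~\ref{thm:oracle}, noting that $\E Z\le0$ and $\mathbb P(Z>t)\le e^{-t}$.
\end{proof}

The next lemma treats interference and noise together. Its proof adapts the decoupling proof of the Hanson--Wright inequality in \cite{RV}.

\begin{lemma}\label{lem:signs}
Let $V\in\R^{N\times K}$ be such that $W=VA$ is symmetric and
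\begin{equation}\label{VW}
W^2+\sigma^2VV^T\preceq W .
\end{equation}
Let $\|\mathbf g\|_\infty\le1$ and $\|u\|_\infty\le1/16$, and put
\[
\Gamma=(Du)^TV(AD\mathbf g+n)-\sum_iW_{ii}u_ig_i .
\]
Then $\E e^\Gamma\le\exp(16\sum_iW_{ii}u_i^2)$.
\end{lemma}
\begin{proof}
Condition \eqref{VW} implies $0\preceq W\preceq I$. For $E\subset\{1,\dots,N\}$, let $v$ be $Du$ with the coordinates outside $E$ set to zero. Let $v'$ be $D\mathbf g$ with the coordinates in $E$ set to zero. Then $\Gamma$ is the average over all $2^N$ sets $E$ of
\[
\Gamma_E=4v^TWv'+2v^TVn .
\]
By convexity it suffices to bound $\E e^{\Gamma_E}$ for each $E$. The vectors $v,v',n$ are independent. Integrating over $v'$ and $n$ and using \eqref{VW},
\[
\E e^{\Gamma_E}\le\E\exp\big(8\|Wv\|_2^2+2\sigma^2\|V^Tv\|_2^2\big)\le\E\exp(8v^TWv).
\]
Let $\eta$ be an independent standard Gaussian vector, and put $M=W^{1/2}\operatorname{diag}(u_i^2)W^{1/2}$. Integrating over the signs in $v$ gives
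\[
\E e^{8v^TWv}=\E e^{4v^TW^{1/2}\eta}\le\E e^{8\eta^TM\eta}=\det(I-16M)^{-1/2}\le e^{16\tr M}.
\]
The last step uses $\|16M\|\le1/2$ and $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$. Finally, $\tr M=\sum_iW_{ii}u_i^2$.
\end{proof}

\paragraph{Theorem~\ref{thm:main}(i).}
Let $G=AA^T+\sigma^2I$ and $V=A^TG^+$. Then $W=W(A)$ and $W^2+\sigma^2VV^T=VGV^T=W$, so \eqref{VW} holds. Moreover,
\[
\nu\langle z,u\rangle_N=(DPu)^TV(ADP\mathbf g+n).
\]
Let $\|u\|_\infty\le1/16$ and $h_i=u_ig_i+16u_i^2$, so that $|h_i|\le2|u_i|\le1$. Applying Lemma~\ref{lem:signs} conditionally on $P$ gives
\[
\E e^{\nu\langle z,u\rangle_N}\le\E\prod_ie^{W_{ii}(Ph)_i}.
\]
The coordinates of a uniformly permuted vector are negatively associated \cite{JP}. In particular, the expectation of a product of nonnegative nondecreasing functions of distinct coordinates is at most the product of the expectations. For $a\in[0,1]$ and $|t|\le1$ we have $e^{at}\le1+a(e^t-1)\le1+a(t+t^2)$. Hence
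\[
\E e^{\nu\langle z,u\rangle_N}\le\prod_i\exp\Big(\frac{W_{ii}}N\sum_k(h_k+h_k^2)\Big)
\le\exp\big(\nu\langle\mathbf g,u\rangle_N+20\nu\|u\|_N^2\big).
\]
Thus $z$ has strength $\nu\le N$, and Lemma~\ref{lem:proxy} applies.

\paragraph{Theorem~\ref{thm:back}.}
In (i), $z=(\mathbf g+A^Tn)+\beta$ with $\beta=(A^TA-I)\mathbf f$. Since
\[
\E e^{x\langle A^Tn,u\rangle_N}\le\exp\Big(\frac{\sigma^2\|A\|^2x^2}{2N}\|u\|_N^2\Big)\le e^{x\|u\|_N^2/2},
\]
the vector $\mathbf g+A^Tn$ has strength $x$. Also $|\beta_i|\le\mu(A)\|\mathbf f\|_1$ for each $i$.

In (ii), take $V=(x/N)A^T$. Then $VGV^T\preceq VA$ because $G\preceq(N/x)I$, and $W_{ii}=x/N$. Thus $\Gamma=x\langle z-\mathbf g,u\rangle_N$, and Lemma~\ref{lem:signs} shows that $z$ has strength $x$. In both cases Lemma~\ref{lem:proxy} finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii) (Lower bounds)}\label{pf:lower}
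Fix a negative power of two $\rho=\rho(d)$ with $4d(3\rho)^{d-1}\le1$. For dyadic $m\ge2/\rho$, put $s=\rho m/2$ and consider the $s^d$ cubes
\[
\prod_{i=1}^d\Big[\frac{2k_i}m,\frac{2k_i+1}m\Big),\qquad k_i\in\{0,\dots,s-1\}.
\]
Group them into $s$ \emph{layers} according to $k_d$. Let $U$ be the union of the cubes in one layer, and put
\[
p=\vol(U)=s^{d-1}m^{-d}\le1/m,\qquad \tau=\tfrac13\min\{1,c_2\}\,m^{1-\kappa}.
\]
Note that $\tau p\asymp m^{-\kappa}$.

\begin{lemma}\label{lem:member}
Suppose that $-1\le g<0$ off $U$, and that on each cube of the layer $g$ has constant sign and $\tau\le|g|\le3\tau$. Then $\gamma+g\in\cD$.
\end{lemma}
\begin{proof}
The set $S^*$ is a union of cubes of the layer. Consider cubes of side $1/m'$. If $m'<1/\rho$, the closure of $U$ meets one of them. If $1/\rho\le m'\le m$, it meets at most $3(3\rho m')^{d-1}$. If $m'>m$, each of the $2ds^{d-1}$ faces of the cubes in the layer meets at most $2(3m'/m)^{d-1}$. In each case there are at most $(m')^{d-1}$ boundary cubes, which proves (a).

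If $m'\ge m$, then $\err(S^*_{m'})=0$. If $m'<m$, then $U$ fills at most a fraction $2^{-d}<1/2$ of any cube of side $1/m'$. So $S_{m'}^*=\emptyset$ and $\err(S^*_{m'})\le3\tau p\le c_2m^{-\kappa}$. This proves (b).
\end{proof}

Fix a dyadic partition $\cQ_l$ with $2^l\ge m$, and call its cubes \emph{cells}. Let $\Psi$ be the matrix that maps the values of a function constant on cells to its noiseless measurements under $\Phi$. Let $\Lambda$ be diagonal, with entry $\tau$ for cells in $U$ and a common entry $a\in(0,1/3]$ for the others. Define
\[
\cI=\frac1{s^{d-1}}\sum_{Q}\E\big[\one_Q^TW(\Psi\Lambda)\one_Q\big],
\]
where $Q$ runs over the layer and $\one_Q$ is the indicator vector of the cells in $Q$. The next lemma combines Assouad's method with the cosine prior familiar from the van Trees inequality; see \cite{Tsy} for both.

\begin{lemma}\label{lem:assouad}
If $\cI\le1/(16\pi^2)$, then $\cM(\Phi)\ge\tau p/4\gge m^{-\kappa}$.
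\end{lemma}
\begin{proof}
Give $g$ the random cell values $\Lambda(2\omega+\zeta)$. Here $\omega=-1$ off $U$, and $\omega$ equals an independent uniform sign $\omega_Q$ on each cube $Q$ of the layer. The coordinates of $\zeta$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. By Lemma~\ref{lem:member}, this prior is supported on $\cD$.

Condition on $\Phi$. With $\eta$ standard Gaussian and $H=[\Psi\Lambda\ \ \sigma I]$, the data are
\[
y-\gamma\Phi\one=H\binom{2\omega+\zeta}{\eta}.
\]
Changing $\omega_Q$ from $-1$ to $1$ shifts the argument of $H$ by $(4\one_Q,0)$. It has the same effect on the data as shifting $(\zeta,\eta)$ by the orthogonal projection $v$ of $(4\one_Q,0)$ onto the row space of $H$. The projector is $H^T(HH^T)^+H$, so
\[
\|v\|_2^2=16\,\one_Q^TW(\Psi\Lambda)\one_Q .
\]

For a density $q$ on $\R$ with absolutely continuous square root,
\[
\int\big(\sqrt{q(\cdot-t)}-\sqrt q\big)^2\le t^2\int\big((\sqrt q)'\big)^2 .
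\]
The last integral is $\pi^2/4$ for the cosine density and $1/4$ for the Gaussian. The squared Hellinger distance on the left is subadditive over products, and its square root bounds the total variation distance. Hence, given $\Phi$ and the other signs, the two laws of $y$ are within total variation distance
\[
\tfrac\pi2\|v\|_2=2\pi\big(\one_Q^TW(\Psi\Lambda)\one_Q\big)^{1/2}.
\]

The fraction of $Q$ covered by $\hS$ is a randomized test of $\omega_Q$. Its average error is at least half of one minus the total variation distance. Since $|g|\ge\tau$ on $U$, summing over $Q$ and using Jensen's inequality bounds the Bayes risk below by $\frac12\tau p(1-2\pi\sqrt{\cI})\ge\tau p/4$.
\end{proof}

\paragraph{A bound for every operator.}
Take cells of side $1/m$, which may be smaller than pixels, and take $a=\tau$. Then $W(\Psi\Lambda)=W(\tau\Psi)$ does not depend on the layer. Averaging over the $s$ layers shows that one of them has
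\begin{equation}\label{avg}
\cI\le s^{-d}\,\E\tr W(\tau\Psi).
\end{equation}
The trace is at most $\operatorname{rank}\Psi\le\min\{K,N\}$. Choosing $m$ of order $\min\{K,N\}^{1/d}$, with a large enough constant, gives
\begin{equation}\label{universal}
\cM(\Phi)\gge\min\{K,N\}^{-\kappa/d}\qquad\text{for every }\Phi .
\end{equation}

\paragraph{Operators with random signs.}
Suppose that the law of $\Phi$ is invariant under sign changes of its columns. For $m^d\le N$, take the pixels as cells, any layer, and $a=1/3$. Then $\Psi=\Phi$. Since $W(\Phi D\Lambda)=DW(\Phi\Lambda)D$, the off-diagonal entries of $W(\Phi\Lambda)$ have mean zero. Therefore
\[
\cI=\frac{\Delta_m}{pm^d},\qquad \Delta_m=\E\sum_{i\in U}W(\Phi\Lambda)_{ii},
\]
where the sum is over the $pN$ pixels in $U$.

Fix $e_0\ge0$ and a constant $m_*\ge2/\rho$. We claim that
\begin{equation}\label{reduce}
\begin{gathered}
\Delta_m\le p\,x\,m^{-e_0}\ \text{ for all dyadic }m\in[m_*,N^{1/d}]\\
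\Longrightarrow\quad\cM(\Phi)\gge\min\{1,x^{-\kappa/(d+e_0)}\}.
\end{gathered}
\end{equation}
Indeed, let $m$ be the least dyadic number with $m\ge m_*$ and $m^{d+e_0}\ge16\pi^2x$. If $m^d\le N$, Lemma~\ref{lem:assouad} gives $\cM(\Phi)\gge m^{-\kappa}$. Otherwise \eqref{universal} gives the same bound.

\paragraph{Part (ii).}
Now let $\Phi=A\Pi$. If $\sigma=0$, delete redundant rows of $A$, which changes neither $W(A)$ nor $\cM(\Phi)$. We may thus assume that $G=AA^T+\sigma^2I$ is invertible. Let $E$ index the columns of $A$ that $\Pi$ assigns to the pixels of $U$. It is a uniform random set of size $pN$. Put
\[
X=G^{-1/2}A_EA_E^TG^{-1/2},\qquad X_0=G^{-1/2}AA^TG^{-1/2},\qquad t=3\tau\le m^{1-\kappa}.
\]
Then $0\preceq X\preceq X_0\preceq I$, $\E X=pX_0$ and $\tr X_0=\nu$. Also,
\[
\Phi\Lambda^2\Phi^T+\sigma^2I\succeq\tfrac19\big(G-(1-t^2)A_EA_E^T\big)
=\tfrac19G^{1/2}(I-X+t^2X)G^{1/2}.
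\]
Inversion reverses the semidefinite order, so
\begin{equation}\label{phi}
\Delta_m=\tau^2\,\E\tr\big[A_E^T(\Phi\Lambda^2\Phi^T+\sigma^2I)^{-1}A_E\big]\le\E\tr\phi(X),
\end{equation}
where $\phi(\lambda)=t^2\lambda/(1-\lambda+t^2\lambda)$. On $[0,1]$ the denominator is at least $t^2$, so $\phi(\lambda)\le\lambda$. Hence $\Delta_m\le p\nu$, and \eqref{reduce} with $e_0=0$ proves (ii).

\paragraph{Part (iii).}
Put $\theta=(2\kappa-1)w<1$. On $[0,1]$,
\begin{equation}\label{split}
\phi(\lambda)\le\frac{t^2\lambda}{1-\theta}+\one_{\{\lambda>\theta\}} .
\end{equation}
It remains to count the eigenvalues of $X$ above $\theta$. We use the following form of the matrix Chernoff bound \cite[(2.2) and (2.4)]{Tropp}, which rests on \cite{GN}. If $M$ is the sum of a uniform sample of fixed size, drawn without replacement from a finite family of positive semidefinite matrices of norm at most one, then
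\[
\E\tr e^{hM}\le\tr\exp\big((e^h-1)\E M\big)\qquad(h>0).
\]
The matrix $X$ is a sum of rank-one matrices whose norms are leverage scores of $A$. So the bound applies to $M=X/w$. Choosing $e^h=1+w/p$ gives
\[
\E\tr(e^{hX/w}-I)\le\tr(e^{X_0}-I)\le2\nu .
\]
Every eigenvalue of $X$ contributes a nonnegative amount to the trace on the left. An eigenvalue above $\theta$ contributes at least $(1+w/p)^{2\kappa-1}-1\ge(w/p)^{2\kappa-1}$. With \eqref{phi}, \eqref{split} and $p\le1/m$, this gives
\[
\Delta_m\le\frac{t^2p\nu}{1-\theta}+2\nu\Big(\frac pw\Big)^{2\kappa-1}
\le\Big(\frac1{1-\theta}+2w^{1-2\kappa}\Big)\,p\,\nu\,m^{2-2\kappa}.
\]
Now \eqref{reduce} with $e_0=2\kappa-2$ proves (iii). The last assertion of the theorem follows because $\alpha=\kappa/d$ when $\kappa=1$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gauss} (Gaussian projections)}\label{pf:gauss}
Let $\widetilde\Phi$ be the matrix before normalization. Its column norms are independent of $\Phi$ and have second moment one. Hence, for every fixed set $E$ of columns,
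\begin{equation}\label{cond}
\E\big[\widetilde\Phi_E\widetilde\Phi_E^T\mid\Phi\big]=\Phi_E\Phi_E^T .
\end{equation}
By Jensen's inequality and the standard bound on the norm of a Gaussian matrix, $\E\|\Phi\|^2\le\E\|\widetilde\Phi\|^2\lle N/K$ for $K\le N$.

The matrix $\Phi$ has the same law as $\Phi D$, and the estimator of Theorem~\ref{thm:back}(ii) depends on $A$ and $D$ only through $AD$. Its risk is therefore $\lle\E\bar\psi(x)$ with $x=N/(\|\Phi\|^2+\sigma^2)$. We have $x\le\nu_*$, since $\|\Phi\|^2\ge N/K$. We also have $\E x^{-\alpha}\le(\E x^{-1})^\alpha\lle\nu_*^{-\alpha}$. This proves the upper bound.

For the lower bound we use \eqref{reduce} with $m_*=\max\{2/\rho,4/\delta\}$. The matrix $\Phi\Lambda^2\Phi^T+\sigma^2I$ dominates both $\sigma^2I$ and $\frac19\Phi_{U^c}\Phi_{U^c}^T$. The first comparison gives $\Delta_m\le\tau^2pN/\sigma^2$. Since $\Phi_U$ is independent of $\Phi_{U^c}$ and $\E\Phi_U\Phi_U^T=(pN/K)I$, the second gives
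\begin{align*}
\Delta_m&\le\frac{9\tau^2pN}K\,\E\tr(\Phi_{U^c}\Phi_{U^c}^T)^{-1}\\
&\le\frac{9\tau^2pN}K\,\E\tr(\widetilde\Phi_{U^c}\widetilde\Phi_{U^c}^T)^{-1}
=\frac{9\tau^2pNK}{(1-p)N-K-1}.
\end{align*}
Here we used \eqref{cond}, the convexity of $M\mapsto\tr M^{-1}$, and the mean of an inverse Wishart matrix. As $1\le pN\le\delta N/4$, the last denominator is at least $\delta N/2$. Thus $\Delta_m\le(2/\delta)\,p\,\nu_*m^{2-2\kappa}$, and \eqref{reduce} applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hash} (Leverage threshold)}\label{pf:hash}
The first assertion follows from Theorem~\ref{thm:main}. Suppose $r<2\kappa-1$. We may assume that $N$ is large. Let $m_0=N^{1/(2\kappa+d-2)}$, and define $\vartheta>0$ by $m_0^{1+\vartheta}=N^{1/(d-1+r)}$. Let $m_1\ge m_2\ge m_3$ be the largest dyadic numbers not exceeding
\[
m_0^{1+\vartheta},\qquad m_0^{1+\vartheta/d},\qquad m_0^{1+\vartheta/d^2},
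\]
respectively. Then $m_1^d\le N$ and $m_2^d\le K$. We first estimate $S^*$ in Lebesgue measure, and then use that estimate to narrow the search.

\paragraph{A pilot estimate.}
The \emph{pattern} of $f$ labels each cube of side $1/m_1$. Boundary cubes get $0$, the other cubes inside $S^*$ get $+1$, and the rest get $-1$. By \eqref{tree}, a pattern is described by a tree with $O(m_1^{d-1})$ nodes of four types. So the members of $\cD$ have at most $\exp(Cm_1^{d-1})$ patterns.

Call such a pattern $\chi$ \emph{consistent} if some $\mathbf g'\in\R^N$ satisfies $\Phi\mathbf g'=y-\gamma\Phi\one$, with $g'_i>0$ where $\chi=1$ and $g_i'\le0$ where $\chi=-1$. The true pattern is consistent. Let $E_\chi$ be the set of pixels on which $\chi$ and the true pattern have opposite nonzero labels. Say that a row of $\Phi$ \emph{refutes} $\chi$ if its $r$ pixels lie in $E_\chi$ and its signs agree with $\chi$. Such a row has a strictly positive inner product with $\mathbf g'-\mathbf g$ for every $\mathbf g'$ obeying the sign constraints. A refuted pattern is therefore inconsistent.

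Let $v=C'/m_1$, with $C'$ a large integer constant. Suppose $\#E_\chi\ge vN$, and mark $vN$ of its pixels. Reveal the first $\lfloor N/(4r)\rfloor$ rows in order. By the Chernoff bound for sampling without replacement \cite{Hoef}, they use more than $vN/2$ marked pixels with probability at most $e^{-cvN}$. As long as at most $vN/2$ have been used, the next row refutes $\chi$ with conditional probability at least $(v/8)^r$, since $vN\ge4r$. Hence
\[
\mathbb P(\chi\text{ is consistent})\le2e^{-cNv^r}\le2\exp\big(-c\,C'm_1^{d-1}\big),
\]
where we used $N\ge m_1^{d-1+r}$.

Let $\hS_1$ be the union of the cubes labelled $+1$ in a consistent pattern. For $C'$ large enough, a union bound gives an event $\Omega$ of probability at least $1-2e^{-m_1}$ on which
\[
\vol(\hS_1\triangle S^*)\le v_0:=(C'+2c_1)/m_1 .
\]

\paragraph{Refinement.}
Let $q$ and $\widehat q$ be the functions obtained by averaging $\one_{S^*}$ and $\one_{\hS_1}$ over the cubes of side $1/m_2$. On $\Omega$, $\int|q-\widehat q|\le v_0$. For a union $S$ of cubes of side $1/m_3$, define
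\[
F(q,S)=\min\{1,2q\}\,\one_S+\max\{0,2q-1\}\,\one_{S^c}.
\]
This is $2$-Lipschitz in $q$.

Let $z$ be the proxy of Theorem~\ref{thm:main}(i), which has strength $K$. Let $\widehat u$ maximize $\langle z,u\rangle_N$ over the $[0,1]$-valued $u$ that are constant on cubes of side $1/m_2$ and lie within $L^1$ distance $2v_0$ of some $F(\widehat q,S)$. Output $\hS=\{\widehat u>\Theta\}$, with $\Theta$ independent and uniform on $[0,1]$. Averaged over $\Theta$, its excess risk is $\err(\widehat u)$, where
\[
\err(u)=\int|g|\,|u-\one_{S^*}|=\int g\,(\one_{S^*}-u).
\]

Put $u^*=F(q,S^*_{m_3})$. Since $S_{m_2}^*$ is a majority labelling, $u^*$ equals the common label wherever $S^*_{m_2}$ and $S^*_{m_3}$ agree. Thus
\[
\err(u^*)\le\err(S_{m_2}^*)+\err(S_{m_3}^*)\le2c_2m_3^{-\kappa}.
\]
On $\Omega$, the function $u^*$ is feasible and $\widehat u$ is within $L^1$ distance $4v_0$ of some $F(q,S)$. On each cube $Q'$ of side $1/m_3$, the difference $F(q,S)-u^*$ is $0$ or $\pm h$, where $h=2\min\{q,1-q\}$. So on $\Omega$,
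\begin{align*}
\err(\widehat u)-\err(u^*)&\le\langle z-\mathbf g,\widehat u-u^*\rangle_N\\
&\le4v_0m_2^d\max_Q|\langle z-\mathbf g,\one_Q\rangle_N|+\sum_{Q'}|\langle z-\mathbf g,h\one_{Q'}\rangle_N|,
\end{align*}
where $Q$ runs over the cubes of side $1/m_2$.

By \eqref{H} and \eqref{tuning}, the maximum has expectation $\lle(m_2^dK)^{-1/2}\log N$. Expanding \eqref{strength} to second order gives $\E\langle z-\mathbf g,u\rangle_N^2\le40\|u\|_N^2/K$ for every fixed $u$. The function $h$ is deterministic. By (a), it satisfies $\int h^2\le c_1/m_2$ and is nonzero on at most $c_1m_3^{d-1}$ cubes $Q'$. The Cauchy--Schwarz inequality and $K\asymp N$ now give
\[
\E\,\err(\hS)\lle m_3^{-\kappa}+\frac{m_2^{d/2}\log N}{m_1\sqrt N}+\Big(\frac{m_3^{d-1}}{m_2N}\Big)^{1/2}+e^{-m_1}.
\]
Since $m_0^{d/2-1}N^{-1/2}=m_0^{-\kappa}=N^{-\alpha}$, the right side is
\[
\lle N^{-\alpha}\big(m_0^{-\kappa\vartheta/d^2}+m_0^{-\vartheta/2}\log N+m_0^{-\vartheta/(2d^2)}\big).
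\]
The bracket decays as a power of $N$, which proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:design} (Optimal design)}\label{pf:design}
The lower bound $K^{-\kappa/d}$ is \eqref{universal}. For the second term, let $\sigma>0$ and return to \eqref{avg}. Each column of $\Psi$ is the image under $\Phi$ of a nonnegative vector whose entries sum to $Nm^{-d}$. Since $\Phi$ has unit columns, $\|\Psi\|_F^2\le N^2m^{-d}$. Therefore
\[
\cI\le s^{-d}\,\tau^2\,\E\|\Psi\|_F^2/\sigma^2\lle(N/\sigma)^2m^{-2(\kappa+d-1)} .
\]
Take $m$ of order $(N/\sigma)^{1/(\kappa+d-1)}$, with a large enough constant, and apply Lemma~\ref{lem:assouad}.

For the upper bound, let $J\ge0$ be the largest integer such that
\[
\sum_{j\le J}2^{jd}\le K\qquad\text{and}\qquad\sigma\,2^{J(\kappa+d-1)}\le N,
\]
and put $m=2^J$. Then $m^d\le N$ and $m^{-\kappa}\lle K^{-\kappa/d}+(\sigma/N)^{\kappa/(\kappa+d-1)}$.

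Let $a_j=2^j/(2m-1)$. For each $j\le J$ and $Q\in\cQ_j$, give $\Phi$ the row $\sqrt{a_j}\,\one_Q^T$, and set any remaining rows to zero. The columns have unit norm because $\sum_ja_j=1$. If $y_Q$ is the measurement belonging to $Q$, put
\[
Y_Q=\frac{y_Q}{N\sqrt{a_j}}-\gamma\vol(Q).
\]
The errors $\xi_Q=n_Q/(N\sqrt{a_j})$ are independent, and \eqref{H} holds with
\[
b_j=m^{-(\kappa+d-1)}(2m/2^j)^{1/2}\ge\frac{\sigma}{N\sqrt{a_j}} .
\]
Here $B_j\le4b_j$. Theorem~\ref{thm:oracle} and \eqref{tree} give
\[
\E\,\err(\hS)\lle m^{-\kappa}+m^{-\kappa-d+3/2}\sum_{j\le J}2^{j(d-3/2)}\lle m^{-\kappa}
\]
for every $d\ge2$. \hfill$\square$

\section{Consequences for plug-in methods}
The experiments in \cite{KBW,SH} show that total variation reconstruction followed by thresholding can be more accurate than a tree fitted to the back-projection. It is also remarked in \cite{KBW} that slower methods might achieve smaller errors. Our lower bounds apply to all such methods, whatever their cost. For Gaussian projections with $K\le(1-\delta)N$, no method improves on the worst-case risk of back-projection over $\cD$ by more than a constant factor when $d\ge3$, or a logarithm when $d=2$. A larger gain must rely on structure that $\cD$ does not impose, such as regularity of $f$ away from the boundary.

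\section{Conclusion}
After its columns are randomly signed and permuted, a measurement matrix with small leverage scores is worth $\nu(A)$ noisy point samples for level set estimation. A tree estimator that runs in linear time on the proxy attains the corresponding rate without knowing the parameters of the class. A matrix designed for the task does polynomially better when $\kappa>1$.

Three problems remain open here. The first is the exact logarithmic factor for randomized projections in the plane. The second is the exact exponent above the leverage threshold, which Theorem~\ref{thm:main} places between $\alpha$ and $\kappa/d$. The third is the gain from choosing measurements sequentially, which our lower bounds do not cover.

\begin{thebibliography}{99}
\bibitem{AM} {\sc A.~El Alaoui and M.~W. Mahoney}, {\em Fast randomized kernel ridge regression with statistical guarantees}, in Advances in Neural Information Processing Systems 28, 2015.
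\bibitem{AE} {\sc E.~Arias-Castro and Y.~C. Eldar}, {\em Noise folding in compressed sensing}, IEEE Signal Process. Lett., 18 (2011), pp.~478--481.
\bibitem{BSRM} {\sc G.~Blanchard, C.~Sch\"afer, Y.~Rozenholc, and K.-R. M\"uller}, {\em Optimal dyadic decision trees}, Machine Learning, 66 (2007), pp.~209--241.
\bibitem{CDV} {\sc A.~Caponnetto and E.~De Vito}, {\em Optimal rates for the regularized least-squares algorithm}, Found. Comput. Math., 7 (2007), pp.~331--368.
\bibitem{CCF} {\sc M.~Charikar, K.~Chen, and M.~Farach-Colton}, {\em Finding frequent items in data streams}, Theoret. Comput. Sci., 312 (2004), pp.~3--15.
\bibitem{DBWB} {\sc M.~Davenport, P.~Boufounos, M.~Wakin, and R.~Baraniuk}, {\em Signal processing with compressive measurements}, IEEE J. Sel. Topics Signal Process., 4 (2010), pp.~445--460.
\bibitem{DGNT} {\sc T.~T. Do, L.~Gan, N.~H. Nguyen, and T.~D. Tran}, {\em Fast and efficient compressive sensing using structurally random matrices}, IEEE Trans. Signal Process., 60 (2012), pp.~139--154.
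\bibitem{GN} {\sc D.~Gross and V.~Nesme}, {\em Note on sampling without replacing from a finite collection of matrices}, arXiv:1001.2738, 2010.
\bibitem{Hoef} {\sc W.~Hoeffding}, {\em Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.
\bibitem{JP} {\sc K.~Joag-Dev and F.~Proschan}, {\em Negative association of random variables with applications}, Ann. Statist., 11 (1983), pp.~286--295.
\bibitem{KW} {\sc F.~Krahmer and R.~Ward}, {\em New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property}, SIAM J. Math. Anal., 43 (2011), pp.~1269--1281.
\bibitem{KBW} {\sc K.~Krishnamurthy, W.~U. Bajwa, and R.~Willett}, {\em Level set estimation from projection measurements: Performance guarantees and fast computation}, SIAM J. Imaging Sci., 6 (2013), pp.~2047--2074; arXiv:1209.3990.
\bibitem{RV} {\sc M.~Rudelson and R.~Vershynin}, {\em Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab., 18 (2013), no.~82.
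\bibitem{SN} {\sc C.~Scott and R.~Nowak}, {\em Minimax-optimal classification with dyadic decision trees}, IEEE Trans. Inform. Theory, 52 (2006), pp.~1335--1353.
\bibitem{SH} {\sc A.~Soni and J.~Haupt}, {\em Level set estimation from compressive measurements using box constrained total variation regularization}, arXiv:1210.2474, 2012.
\bibitem{Tropp} {\sc J.~A. Tropp}, {\em Improved analysis of the subsampled randomized Hadamard transform}, Adv. Adapt. Data Anal., 3 (2011), pp.~115--126; equation numbers refer to arXiv:1011.1595.
\bibitem{Tsy} {\sc A.~B. Tsybakov}, {\em Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Welch} {\sc L.~Welch}, {\em Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory, 20 (1974), pp.~397--399.
\bibitem{WN} {\sc R.~Willett and R.~Nowak}, {\em Minimax optimal level-set estimation}, IEEE Trans. Image Process., 16 (2007), pp.~2965--2979.
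\end{thebibliography}
\end{document}
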